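# Mesh-uniform controllability and convergence of graph-based optimal transport over nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi and Grover approximated optimal transport over a control-affine system by a controlled Markov chain on a partition of phase space. For driftless bracket-generating systems and for fully actuated systems, they proved that on a fixed partition any two strictly positive distributions can be joined, using independent controls on the edges. We strengthen this theorem using only controls that are constant on each cell. On a fixed partition with connected control graph, we determine all pairs of distributions that can be joined at finite cost. On periodic cubical grids, with bracket-generating control fields and arbitrary drift, positive Lipschitz densities can be joined exactly by controls bounded independently of the mesh. The optimal costs then converge to the continuous transport cost, which can fail with edge controls. For singular targets of driftless systems we find a sharp threshold. Under a transversality condition on the grid, convergence holds for arbitrary measures in corank at most two. In every corank at least three, the cost of reaching a point mass can diverge.

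## 1. Introduction

Set-oriented methods describe a nonlinear system through the mass it exchanges between the cells of a partition of phase space. In continuous time, the fluxes across the faces form the generator of a Markov chain [15]. The evolution of distributions under this chain is linear, which makes the approach attractive for steering swarms of identical agents. We consider agents governed by

$$\dot x=g_0(x,t)+\sum_{i=1}^n u_i\,g_i(x),\qquad x\in M,\quad \dim M=d,\tag{1}$$

and seek to carry a distribution $\mu_0$ to a distribution $\mu_1$ in unit time with the least quadratic control effort. The continuous theory is developed in [2, 10, 14]. An entropic regularization for driftless systems, with its zero-noise limit, is studied in [1].

Elamvazhuthi and Grover [12] reduced this problem to a convex program of Benamou–Brenier type [6] on a graph. Their main result assumes that (1) is either driftless and bracket-generating, or fully actuated. It states that the control graph is strongly connected and that any two interior points of the probability simplex can be joined. Controllability on general strongly connected graphs is proved in [11, 13], and asymptotic controllability to boundary points is studied in [7]. These results concern one fixed graph. The paper [12] leaves open boundary measures, underactuated systems with drift, and convergence under refinement.

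For the single integrator, convergence of discrete dynamical transport is well understood [16, 17, 24], including rates [20], and there is a homogenisation theory on periodic graphs [18]. Underactuation adds a difficulty. The discretization diffuses mass in directions that the controls cannot act on directly, and a prescribed final distribution requires this error to be removed exactly. To our knowledge, neither mesh-uniform exact controllability nor convergence of the transport cost has been proved for generator approximations of general bracket-generating systems.

**Contributions:** We keep the graph and the controlled equation of [12], but require all edges leaving a cell to share their control values. This is the kind of control used in Markov chain approximations of control problems [23]. The transport problem remains convex, and we prove the following.

1. On any partition and for any drift, interior controllability is equivalent to connectivity of the control graph. In that case we characterize all pairs with finite cost, including boundary pairs (Theorem 3.1).
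2. For bracket-generating control fields on the torus and any drift, positive Lipschitz densities are joined exactly by controls bounded uniformly in the mesh (Theorem 3.4). The optimal costs converge, and so do subsequences of minimizers (Theorem 3.6). The edge-controlled cost of [12] need not converge to the continuous cost (Section 4.1).
3. Without drift, convergence holds for any initial measure and any target supported where the corank is at most two and the grid is transverse to the control fields (Theorem 3.8). The bound two is sharp (Theorem 4.1).

## 2. Background and Mathematical Preliminaries

All vector fields are smooth up to the boundary, and $g_0$ is also smooth in time. In Sections 3.1 and 3.2, $M$ may be a bounded connected domain with piecewise smooth boundary and zero boundary flux, as in [12]. Statements about refinement are made on $M=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with flat distance $|x-y|$. Constants $c,C>0$ never depend on the mesh size in those statements.

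We use indices $a\in\{\pm1,\dots,\pm n\}$, with $g_{-i}=-g_i$. A signed control $u$ is represented by the nonnegative controls $(u_i)_+$ for the index $i$ and $(u_i)_-$ for the index $-i$. These are denoted $u_a$.

### 2.1. Optimal Transport over Control-Affine Systems

The continuous cost is

$$\mathcal C(\mu_0,\mu_1)=\inf\int_0^1\!\!\int_M|u(t,x)|^2\,d\mu_t\,dt,$$

where the infimum is over probability measures $\mu_t$ and Borel feedbacks $u$ such that, for all smooth $\phi$,

$$\int\phi_1\,d\mu_1-\int\phi_0\,d\mu_0=\int_0^1\!\!\int\Big(\partial_t\phi+\Big(g_0+\sum_iu_ig_i\Big)\cdot\nabla\phi\Big)d\mu_t\,dt.\tag{2}$$

For driftless bracket-generating systems, $\mathcal C$ is the squared sub-Riemannian Wasserstein distance.

Let $\Phi^u_t$ be the flow of (1) for an open-loop control $u\in L^2(0,1;\mathbb R^n)$. The superposition principle [5, Theorem 8.2.1] gives the following.

**(F1)** Every solution of (2) with finite cost yields a random pair $(x,u)$ such that $x$ has law $\mu_0$, $\Phi_1^u(x)$ has law $\mu_1$, and $\mathbb E\|u\|_{L^2}^2$ equals that cost.

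### 2.2. Bracket-Generating Vector Fields

Our controllability hypothesis is

**(H)** The fields $g_1,\dots,g_n$ and their iterated Lie brackets span $\mathbb R^d$ at every point.

A *word* $\omega=((a_1,t_1),\dots,(a_m,t_m))$ prescribes following $g_{a_1}$ for time $t_1\ge0$, then $g_{a_2}$ for time $t_2\ge 0$, and so on. Its flow is $\Phi_\omega$ and its length is $|\omega|=\sum t_j$. We use three classical consequences of (H) on $\mathbb T^d$.

**(F2)** (Ball-box estimate [26].) There are an integer $r\ge2$ and a constant $C_0$ such that any $x,y$ are joined by a word of length at most $C_0|x-y|^{1/r}$.

**(F3)** (Krener's construction [4, Chapter 8].) For every $x$ and $\varepsilon>0$ there are indices $a_1,\dots,a_d$ such that $(t_1,\dots,t_d)\mapsto\Phi_\omega(x)$ has invertible differential at some point of $(0,\varepsilon)^d$.

**(F4)** (Hörmander's theorem [19]; see also [22].) For smooth $q$ of mean zero, the equation $-\sum_i\operatorname{div}\big((g_i\cdot\nabla\psi)g_i\big)=q$ has a unique smooth solution of mean zero. The map $q\mapsto\psi$ is continuous in $C^\infty$, and $\sum_i\|g_i\cdot\nabla\psi\|_{L^2}^2\le C\|q\|_{L^2}^2$.

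The *corank* at $x$ is $d-\dim\operatorname{span}\{g_1(x),\dots,g_n(x)\}$. Write $g_i^k$ for the components of $g_i$, and set

$$\Sigma(x)=\operatorname{diag}\Big(\sum_{i=1}^n|g_i^k(x)|\Big)_{k=1}^d,\qquad O=\{x:\Sigma(x)\text{ is invertible}\}.$$

Thus $O$ is the open set where every coordinate hyperplane is transverse to some control field. Under (H) it is dense. Indeed, if all $g_i^k$ vanished on an open set for some $k$, so would the $k$th component of every bracket.

### 2.3. Infinitesimal Generators on a Partition

Let $\{B_v\}_{v\in\mathcal V}$ be a finite partition into connected cells with piecewise smooth boundaries. Following [12, 15], a field $g$ defines rates and a generator

$$A_g(v,w)=\frac1{|B_v|}\int_{\bar B_v\cap\bar B_w}(g\cdot\mathbf n_{vw})_+,\qquad L_g\phi(v)=\sum_{w\ne v}A_g(v,w)\big(\phi(w)-\phi(v)\big).$$

Here $\mathbf n_{vw}$ is the unit normal from $B_v$ to $B_w$. (In [12] the divisor is $|B_w|$. The conventions agree for equal cells, and Theorem 3.1 holds for both.) We write $A_a,L_a$ for $g=g_a$, and $A_0(t),L_0(t)$ for the drift. A star denotes the transpose, and

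$$S=\sum_aL_a .$$

On $\mathbb T^d$ we use cubes of side $h$, with $1/h\in\mathbb N$, centred at the points of $\mathcal V_h=h\mathbb Z^d/\mathbb Z^d$. Let $[\rho]$ denote the vector of cell averages of $\rho$. Since $hA_g(v,v\pm he_k)=(\pm g^k(v))_++O(h)$,

$$L_g\phi=g\cdot\nabla\phi+O(h\|\phi\|_{C^2}).\tag{3}$$

The identity $A_g(v,w)=A_{-g}(w,v)$ and the divergence theorem give

$$L_g^*=L_{-g}-\operatorname{diag}[\operatorname{div}g].\tag{4}$$

Consequently,

$$L_g^*[\rho]=-[\operatorname{div}(g\rho)]+O(h\|\rho\|_{C^2}),\qquad \|L_g^*[\rho]\|_\infty\le C\|\rho\|_{W^{1,\infty}}.\tag{5}$$

The matrix $S$ is symmetric, and its jump rates satisfy

$$hS(v,v\pm he_k)=\Sigma_{kk}(v)+O(h).\tag{6}$$

We will use Delmotte's heat kernel lower bound [9], in continuous time.

**(F5)** Consider a random walk on $\mathbb Z^d$ with symmetric nearest-neighbour rates in $[\lambda,1/\lambda]$. For each $\Lambda$ there are $c,t_0>0$, depending only on $d,\lambda,\Lambda$, such that $p_t(x,y)\ge ct^{-d/2}$ whenever $t\ge t_0$ and $|x-y|\le\Lambda\sqrt t$.

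We also need the familiar $\sqrt h$ bound on numerical diffusion; compare [8].

**Lemma 2.1.** *Let $u_a(t)\ge0$ be open-loop controls on a bounded interval, with $\ell=\int\sum_au_a\,dt<\infty$. Let $X$ be the final state of the chain with generator $\sum_au_aL_a$ started at $v$. Let $y$ be the final state of $\dot x=\sum_au_ag_a(x)$ started at $x$. Then*

$$\mathbb E|X-y|^2\le Ce^{C\ell}\big(|v-x|^2+h\ell\big).$$

*Proof.* The function $\chi(z)=\sum_k\sin^2(\pi z_k)$ is comparable to $|z|^2$ on the torus, and $|\nabla\chi(z)|\le C|z|$. By (3) and the Lipschitz bound on $g_a$, the function $F(t)=\mathbb E\chi(X_t-x(t))$ satisfies $\dot F\le C(F+h)\sum_au_a$. Apply Gronwall's inequality. ∎

## 3. Problem Setup and Main Results

### 3.1. Formulation of the Transport Problem on Graphs

The controlled equation of [12] is

$$\dot\mu(v)=L_0^*\mu(v)+\sum_a\sum_w\big(A_a(w,v)J_a(w,v)-A_a(v,w)J_a(v,w)\big),\tag{7}$$

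where $J_a(v,w)=U_a(v,w)\mu(v)$ and the *edge controls* $U_a$ are nonnegative. Solutions are absolutely continuous curves of probability vectors with integrable fluxes $J$. The *edge cost* is

$$\int_0^1\sum_a\sum_{A_a(v,w)>0}\frac{J_a(v,w)^2}{2}\Big(\frac1{\mu(v)}+\frac1{\mu(w)}\Big)dt.$$

We use the conventions $0/0=0$ and $j^2/0=\infty$ for $j>0$. The *control graph* $\mathcal G_c$ has an edge $v\to w$ when some $A_a(v,w)$ is positive. It is symmetric.

We speak of *cell controls* when $U_a(t,v,w)=u_a(t,v)$ does not depend on $w$. With $J_a=u_a\mu$, equation (7) becomes

$$\dot\mu=L_0^*\mu+\mathsf DJ,\qquad \mathsf DJ:=\sum_aL_a^*J_a,\qquad J_a\ge0.\tag{8}$$

The corresponding feedback in $B_v$ is $u_i(t,v)-u_{-i}(t,v)$. The *cell cost* is

$$\mathcal A(\mu,J)=\int_0^1\sum_{a,v}\frac{J_a(t,v)^2}{\mu(t,v)}\,dt .$$

It is convex and positively homogeneous of degree one, hence subadditive. On the grid $\mathcal V_h$, let $\mathcal C_h(\mu_0,\mu_1)$ be its infimum over solutions of (8) with the given endpoints. Then $\mathcal C_h$ is jointly convex.

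Cell controls are particular edge controls, so every controllability statement for (8) also holds for (7). We first treat a fixed partition. We then construct a right inverse of $\mathsf D$ that is bounded uniformly in $h$, and use it to prove convergence. Singular measures come last.

### 3.2. Controllability on a Fixed Partition

**Theorem 3.1.** *Fix any partition and any drift.*

1. *If $\mathcal G_c$ is not strongly connected, some pair of strictly positive distributions is not joined by any solution of (7).*
2. *If $\mathcal G_c$ is strongly connected, the following are equivalent for arbitrary probability vectors $\mu_0,\mu_1$:*
   - *(a) they are joined with finite cell cost;*
   - *(b) they are joined with finite edge cost;*
   - *(c) $A_0(1;v,w)=0$ whenever $\mu_1(v)>0$ and $\mu_1(w)=0$.*

   *When these conditions hold, both infima are attained.*

*Proof.* If $W$ is a proper component of $\mathcal G_c$, then $\frac d{dt}\mu(W)\ge-C\mu(W)$ for all controls. Hence $\mu_1(W)\ge e^{-C}\mu_0(W)$, which proves part 1.

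Now let $\mathcal G_c$ be strongly connected. Then $S$ is irreducible, so $S^*\pi=0$ for a strictly positive probability vector $\pi$, and the range of $S^*$ consists of all vectors with zero sum. Given such a vector $f$, solve $S^*p=f$ with $p$ linear in $f$. Put $J_a=p+C|f|\pi$ for all $a$, with $C$ large. Then

$$\mathsf DJ=f,\qquad 0\le J_a\le C'|f|.\tag{9}$$

Assume (c). Let $\dot\alpha=L_0^*\alpha$ with $\alpha_0=\mu_0$, and put $\beta_t=\mu_1-(1-t)L_0(1)^*\mu_1$. By (c), $\beta_t$ vanishes off the support of $\mu_1$, so it is a probability vector for $t$ near $1$. Moreover $\dot\beta-L_0^*\beta=O(1-t)$. Define

$$\mu_t=\alpha_t+t^2(\pi-\alpha_t)\ \text{ near }t=0,\qquad \mu_t=\beta_t+(1-t)^2(\pi-\beta_t)\ \text{ near }t=1,$$

and join the two pieces by a segment. Then $\mu_t\ge ct^2(1-t)^2$, and $f=\dot\mu-L_0^*\mu$ is $O(t(1-t))$. With the fluxes (9), both cost integrands are bounded. This proves (a) and (b).

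Conversely, suppose that (c) fails at $(v,w)$ and that one of the costs is finite. Let $p(t)=\mu_t(w)$, and let $j(t)$ be the sum of the fluxes on the control edges leaving $w$. Then $j^2/p$ is integrable and $p(1)=0$. Near $t=1$, the drift brings mass into $w$ at a rate bounded below, and removes it at rate $O(p)$. Thus, for some $\kappa>0$ and $t$ near $1$,

$$-\dot p\le Cj-\kappa\le\frac{C^2}{4\kappa}\,\frac{j^2}{p}\,p .$$

Gronwall's inequality, applied backward from $t=1$, gives $p=0$ near $1$. Then $j=0$ almost everywhere there, contradicting the first inequality.

Finally, a minimizing sequence has fluxes bounded in $L^2$, because $\mu\le1$. Along a subsequence the fluxes converge weakly and the curves converge uniformly. Both costs are convex and lower semicontinuous, so the infima are attained. ∎

**Remark 3.2.** The graph $\mathcal G_c$ does not depend on the drift, and it is strongly connected under (H) [12]. Indeed, if all $g_i$ were tangent to a face, so would be their brackets. However, the controls in (9) satisfy $u_i=u_{-i}$, so they move mass by numerical diffusion alone. Controllability on a fixed partition therefore says little about (1) unless the controls can be bounded under refinement.

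### 3.3. Controllability Uniformly in the Mesh

For the rest of Section 3, $M=\mathbb T^d$, (H) holds, and $h$ is sufficiently small. The following minorization is proved in Appendix A.

**Lemma 3.3.** *There is a stochastic matrix $Q$ with $Q(v,w)\ge ch^d$ for all $v,w\in\mathcal V_h$. It is an average of products of matrices $e^{tL_a}$ and $e^{tS}$, and the total time in each product is bounded independently of $h$.*

**Theorem 3.4.** *Every $f:\mathcal V_h\to\mathbb R$ with zero sum can be written as*

$$f=\mathsf DJ^f,\qquad 0\le J^f_a\le C\|f\|_\infty,\tag{10}$$

*with $C$ independent of $h$ and $f\mapsto J^f$ Borel.*

*Consequently, let $g_0$ be any drift and let $\rho_0,\rho_1$ be strictly positive Lipschitz probability densities. Then $h^d[\rho_0]$ can be steered exactly to $h^d[\rho_1]$ by cell controls bounded independently of $h$.*

*Proof.* Write $\|\phi\|_1=h^d\sum_v|\phi(v)|$ and $\mathcal E(\phi)=\sum_a\|L_a\phi\|_1$. We first prove

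$$\min_{k\in\mathbb R}\|\phi-k\|_1\le C\,\mathcal E(\phi).\tag{11}$$

By (4), $e^{tL_a}$ has operator norm at most $e^{Ct}$ for $\|\cdot\|_1$. Hence $\|e^{tL_a}\phi-\phi\|_1\le te^{Ct}\mathcal E(\phi)$. The same bounds hold for $S$. Telescoping products and averaging gives

$$\|Q\phi-\phi\|_1\le C\,\mathcal E(\phi).$$

Since $S$ is symmetric, $\sum_{a,v}L_a\phi(v)=0$. Therefore $\mathcal E(\phi)=2\sum_a\|(L_a\phi)_-\|_1$. We also have $L_a(\phi_+)\ge\mathbf 1_{\{\phi>0\}}L_a\phi$. It follows that $\mathcal E(\phi_+)\le\mathcal E(\phi)$, and likewise for $\phi_-$.

Subtract a median from $\phi$, so that each $\psi\in\{\phi_+,\phi_-\}$ vanishes on at least half of the vertices. At those vertices, Lemma 3.3 gives $Q\psi-\psi\ge c\|\psi\|_1$. Hence

$$\tfrac c2\|\psi\|_1\le\|Q\psi-\psi\|_1\le C\mathcal E(\psi)\le C\mathcal E(\phi),$$

which proves (11).

If $f$ has zero sum, (11) shows that the functional $(L_a\phi)_a\mapsto h^d\sum_vf\phi$ is well defined, with norm at most $C\|f\|_\infty$. The Hahn–Banach theorem gives a signed $J$ with $\mathsf DJ=f$ and $\|J\|_\infty\le C\|f\|_\infty$. Adding the same constant to all $J_a(v)$ does not change $\mathsf DJ$, because $S^*\mathbf 1=0$. This gives (10). Selecting the solution of (10) with least Euclidean norm makes it Borel in $f$.

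For the last assertion, let $\bar\rho_t=(1-t)\rho_0+t\rho_1$. By (5), $f_t=[\rho_1-\rho_0]-L_0^*[\bar\rho_t]$ is bounded uniformly in $h$, and it has zero sum. Put $\bar J_t=J^{f_t}$. Then $([\bar\rho],\bar J)$ satisfies (8), and the controls $\bar J_a/[\bar\rho]$ are uniformly bounded. ∎

Inequality (11) is a grid analogue of the Poincaré inequality for Hörmander fields [21]. Averaging over compositions of flows is a standard device in that subject. For related uniform estimates on random walks that follow the exact flows, see [25].

### 3.4. Convergence of the Optimal Transport Cost

**Lemma 3.5.** *Let $(\mu^h,J^h)$ solve (8) with bounded cost, and suppose the endpoints converge weakly to $\mu_0,\mu_1$. Along a subsequence,*

$$\mu^h_t\,dt\rightharpoonup\mu_t\,dt,\qquad (J^h_i-J^h_{-i})\,dt\rightharpoonup u_i\,\mu_t\,dt,$$

*where $(\mu,u)$ solves (2) and has cost at most $\liminf\mathcal A(\mu^h,J^h)$.*

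*Proof.* By Cauchy–Schwarz, $\int\sum_{a,v}J^h_a\,dt\le(2n\mathcal A)^{1/2}$. We can therefore extract weak limits along a subsequence realizing the lower limit. We have $(J_i-J_{-i})^2\le J_i^2+J_{-i}^2$, and the Benamou–Brenier functional is weakly lower semicontinuous [28, Section 5.3.1]. This gives the form of the limit and the bound on its cost. Testing (8) against a smooth function and using (3) gives (2). ∎

**Theorem 3.6.** *Let $g_0$ be any drift, and let $\rho_0,\rho_1$ be strictly positive Lipschitz probability densities. Then*

$$\lim_{h\to0}\mathcal C_h\big(h^d[\rho_0],h^d[\rho_1]\big)=\mathcal C(\rho_0,\rho_1)<\infty .$$

*Every sequence of discrete minimizers has a subsequence converging, as in Lemma 3.5, to a continuous minimizer.*

With drift, the point-to-point control cost may be discontinuous even under (H) [3]. The proof therefore perturbs the initial points of trajectories while keeping their controls fixed.

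*Proof.* Theorem 3.4 and Lemma 3.5 give $\mathcal C\le\liminf\mathcal C_h<\infty$. Both assertions will follow from $\limsup\mathcal C_h\le\mathcal C$.

Fix $\varepsilon\in(0,1)$, and take $(x,u)$ from (F1) with $\mathbb E\|u\|_{L^2}^2\le\mathcal C+\varepsilon$. Let $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$ be a standard mollifier. Below, constants $C$ without subscripts do not depend on $\varepsilon,R,\delta,\tau$.

*Step 1: a smooth transport of most of the mass.* Let $I_R$ be the indicator of $\{\|u\|_{L^2}\le R\}$. On this event, each spatial derivative of $\Phi^u_t$ and of its inverse is uniformly bounded. Define smooth functions

$$p_j=\mathbb E\big[I_R\,(\Phi^u_j)_\#\eta_\delta(\cdot-x)\big],\qquad j=0,1.$$

We claim that $\|p_j-\rho_j\|_{L^1}\le\varepsilon^2$ if $R$ is large and then $\delta$ is small.

Put $y=\Phi_1^u(x)$ and $H=D(\Phi_1^u)^{-1}(y)$. The pushed-forward mollifier is supported within distance $C_R\delta$ of $y$. Its value at $y+\delta z$ is $\delta^{-d}(\eta(Hz)\det H+O_R(\delta))$. Since $y$ has density $\rho_1$,

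$$p_1(y')=\int_{|z|\le C_R}F_z(y'-\delta z)\,dz+O_R(\delta),\qquad F_z(y)=\rho_1(y)\,\mathbb E[I_R\,\eta(Hz)\det H\mid y].$$

The functions $F_z$ are uniformly bounded. By continuity of translations in $L^1$ and dominated convergence, $p_1$ tends in $L^1$ to $\int F_z\,dz=\rho_1\mathbb E[I_R\mid y]$ as $\delta\to0$. This tends to $\rho_1$ as $R\to\infty$. The argument for $p_0$ is the same with $H$ the identity, and the claim follows.

Fix such $R,\delta$. Choose smooth functions $\alpha_j$ with $0\le\alpha_j\le\rho_j/\max(\rho_j,p_j)$, uniformly within $\varepsilon^2$ of this upper bound. Set

$$\zeta=I_R\,\eta_\delta(\cdot-x)\,\alpha_0\,(\alpha_1\circ\Phi^u_1),\qquad \hat\rho_t=\mathbb E[(\Phi^u_t)_\#\zeta],\qquad \hat J_{a,t}=\mathbb E[u_a(t)(\Phi^u_t)_\#\zeta].$$

This pair is nonnegative, belongs to $L^2(0,1;C^2)$, and solves

$$\partial_t\rho+\operatorname{div}\Big(g_0\rho+\sum_ag_aJ_a\Big)=0.\tag{12}$$

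By Cauchy–Schwarz, $\iint\sum_a\hat J_a^2/\hat\rho\le\mathcal C+\varepsilon$. At the endpoints, $\hat\rho_j\le\alpha_jp_j\le\rho_j$. The mass of $\hat\rho_t$ is at least

$$\int p_0-\sum_j\int(1-\alpha_j)p_j\ge1-5\varepsilon^2 .$$

*Step 2: the remaining mass.* The functions $\sigma_j=\rho_j-\hat\rho_j$ satisfy $0\le\sigma_j\le\rho_j$ and have equal mass, at most $5\varepsilon^2$. Thus $\|\sigma_j\|_{L^2}\le C\varepsilon$. Let $\Lambda$ be a Lipschitz constant for both, and let $\kappa=\min_{j,x}\rho_j(x)$. Choose $\tau\in(0,1/2)$ with

$$\Lambda\tau\le\varepsilon\kappa/2,\qquad\Lambda^2\tau\le\varepsilon^2 .$$

Let $s^j_t\ge0$ solve $\partial_ts+\operatorname{div}(g_0s)=0$ with value $\sigma_j*\eta_\tau$ at time $j$. Put $\tilde\rho=(1-t)s^0+ts^1$. The function $q=s^1-s^0$ is smooth, has mean zero, and satisfies $\|q_t\|_{L^2}\le C\varepsilon$. As in the nonholonomic Moser construction [22], take $\psi_t$ from (F4) for this $q_t$. Set

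$$b_i=g_i\cdot\nabla\psi,\qquad\tilde J_{\pm i}=\tfrac12\Big(\sqrt{b_i^2+\varepsilon^2}\pm b_i\Big).$$

Then $(\tilde\rho,\tilde J)$ is a smooth nonnegative solution of (12), and $\|\tilde J_t\|_{L^2}\le C\varepsilon$.

To restore the endpoints, put

$$e_t=\sum_{j=0,1}\Big(1-\frac{|t-j|}\tau\Big)_+(\sigma_j-\sigma_j*\eta_\tau).$$

This function has mean zero and vanishes for $t\in[\tau,1-\tau]$. It is bounded by $\Lambda\tau$, and is $C\Lambda$-Lipschitz in $(t,x)$. The sum $\rho^\circ=\hat\rho+\tilde\rho+e$ has mass one and endpoints $\rho_0,\rho_1$.

*Step 3: exact correction on the grid.* The residual

$$f=\tfrac d{dt}[\rho^\circ]-L_0^*[\rho^\circ]-\mathsf D[\hat J+\tilde J]$$

has zero sum. By (5) and (12),

$$\limsup_{h\to0}\int_0^1\|f_t\|_\infty^2\,dt\le C\Lambda^2\tau\le C\varepsilon^2 .$$

Take $J^f$ and $(\bar\rho,\bar J)$ from Theorem 3.4 and its proof. The pair

$$(1-\varepsilon)\big([\rho^\circ],\,[\hat J+\tilde J]+J^f\big)+\varepsilon\big([\bar\rho],\bar J\big),$$

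multiplied by $h^d$, satisfies (8) exactly and has the required endpoints. Write it as $(1-\varepsilon)([\hat\rho],[\hat J])+(\rho',J')$. Then

$$\rho'\ge\varepsilon\kappa-\Lambda\tau\ge\varepsilon\kappa/2,\qquad J'\ge0,\qquad\limsup_{h\to0}\int_0^1h^d\sum_{a,v}(J'_a)^2\,dt\le C\varepsilon^2 .$$

In particular, the pair is admissible. Subadditivity of $\mathcal A$ and Jensen's inequality on each cell give $\limsup\mathcal C_h\le\mathcal C+C\varepsilon$. Let $\varepsilon\to0$. ∎

### 3.5. Singular Measures

By Theorem 3.1, a drift can make singular targets unreachable at finite cost. We therefore assume $g_0=0$. Let $O_2$ be the open set of points of $O$ at which the corank is at most two. The next estimate is proved in Appendix B.

**Lemma 3.7.** *Let $K\subset O_2$ be compact. For all small $h$, all $v\in\mathcal V_h$ and all $y\in\mathcal V_h\cap K$,*

$$\mathcal C_h(\delta_v,\delta_y)\le C\big(|v-y|^{1/r}+h^{1/(4r-2)}\big).$$

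**Theorem 3.8.** *Let $g_0=0$. Let $\mu_0^h,\mu_1^h$ be probability measures on $\mathcal V_h$ converging weakly to $\mu_0,\mu_1$, with all $\mu_1^h$ supported in one compact subset of $O_2$. Then*

$$\lim_{h\to0}\mathcal C_h(\mu^h_0,\mu_1^h)=\mathcal C(\mu_0,\mu_1),$$

*and discrete minimizers converge along subsequences to continuous minimizers. If $O_2=\mathbb T^d$, this holds for all pairs of probability measures.*

*Proof.* By Lemma 3.5, it suffices to bound the upper limit. Take $(x,u)$ from (F1) with $\mathbb E\|u\|^2_{L^2}\le\mathcal C+\varepsilon$. Couple it with a vertex $v^h$ of law $\mu_0^h$, so that $\mathbb E|v^h-x|^2\to0$. Run the chain from $v^h$ with the open-loop controls $u_a$, and let $\nu^h$ be its final law. By convexity,

$$\mathcal C_h(\mu_0^h,\nu^h)\le\mathcal C+\varepsilon .$$

Apply Lemma 2.1 on the event $\{\|u\|_{L^2}\le R\}$, and let $h\to0$ and then $R\to\infty$. This shows that $\nu^h\rightharpoonup\mu_1$. Hence $\nu^h$ and $\mu_1^h$ admit couplings whose mean distance tends to zero. Lemma 3.7 and convexity give $\mathcal C_h(\nu^h,\mu_1^h)\to0$.

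Since there is no drift, we may run the two transports in times $1-\varepsilon$ and $\varepsilon$. This divides their costs by $1-\varepsilon$ and $\varepsilon$, respectively. Hence $\limsup\mathcal C_h(\mu_0^h,\mu_1^h)\le(\mathcal C+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 3.9.** A small change of the scheme removes the transversality condition. Add one more cell control, with the same cost and with generator $\phi\mapsto h^{-1}\sum_{|w-v|=h}(\phi(w)-\phi(v))$. This generator satisfies (3) for the zero vector field, and including it in $S$ replaces $\Sigma$ by $\Sigma+I$ in (6). The proofs of Lemmas 2.1, 3.5 and 3.7 and of Theorem 3.8 then apply with $O=\mathbb T^d$. The modified scheme converges for all pairs of measures whenever the corank is everywhere at most two.

## 4. Examples

### 4.1. Edge Controls for a Constant Planar System

On $\mathbb T^2$, let $g_0=0$, $g_1=(1,1)$ and $g_2=(1,1+\theta)$, with $\theta>0$. Put $\phi=\sin2\pi(x_2-x_1)$, $\rho_0=1$ and $\rho_1=1+\phi/2$. Testing (2) with $\phi$ gives $\frac14\le2\pi\theta\sqrt{\mathcal C}$, so

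$$\mathcal C\ge(8\pi\theta)^{-2}.$$

In (7), use only the horizontal edges of $\pm g_1$, which have rate $1/h$. The difference $[\rho_1-\rho_0]$ sums to zero on each row. Its partial sums give fluxes of size at most $h^d/2$ that realize the linear interpolation. Every cell has mass at least $h^d/2$, so the edge cost is at most $1/2$ for all $h$ and $\theta$.

For small $\theta$, the optimal edge cost therefore does not converge to $\mathcal C$, although the system is fully actuated. Edge controls can use the components of $g_1$ separately, which no agent can do. The cell cost converges to $\mathcal C$ by Theorem 3.6.

### 4.2. Grushin, Unicycle and Systems with Drift

The periodic Grushin system, with fields $\partial_1$ and $\sin(2\pi x_1)\partial_2$, and the periodic unicycle both have corank at most one. Each has a control field that is a coordinate vector. A linear automorphism of the torus sends this vector to $(1,\dots,1)$, and then $O_2=\mathbb T^d$. Theorem 3.8 gives convergence for all measures, including atomic targets like those computed in [12]. Remark 3.9 gives the same conclusion in the original coordinates. With an arbitrary ambient flow added, both systems are underactuated with drift, and Theorems 3.4 and 3.6 apply.

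For the double integrator on a rectangular grid, control edges change only the velocity. Thus $\mathcal G_c$ is disconnected, and interior controllability fails however large the rectangle is. For a fully actuated flow such as the double gyre, Theorem 3.1 shows that a target has infinite graph cost exactly when the drift at the final time has an outgoing flux from its support.

### 4.3. Divergence in Corank Three and Higher

The threshold in Theorem 3.8 reflects recurrence of planar random walks. Close to a target, the chain moves in the unactuated directions mainly by numerical diffusion, and in three such directions it can miss the target. Our test functions, here and in Appendix B, adapt the power-law Lyapunov functions used for adaptively chosen random walks in [27].

**Theorem 4.1.** *For every $d\ge5$ there is an analytic driftless system on $\mathbb T^d$ that satisfies (H), has constant corank $d-2$ and $O=\mathbb T^d$, and has the following property. Whenever $\mu_0^h\rightharpoonup\mu_0\ne\delta_0$,*

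$$\mathcal C_h(\mu_0^h,\delta_0)\ge ch^{-1/12}\quad\text{for small }h,$$

*whereas $\mathcal C(\mu_0,\delta_0)<\infty$.*

*Proof.* Let $\mathbf e=(1,\dots,1)$, and let $b_0,\dots,b_{d-2}$ be an orthonormal basis of $\mathbf e^\perp$. For a small fixed $\theta>0$, put

$$g_1=\mathbf e,\qquad g_2=\mathbf e+\theta\Big(b_0+\sum_{j=1}^{d-2}\sin^{j+2}(2\pi x_1)\,b_j\Big).$$

These fields are everywhere independent, and $O=\mathbb T^d$. Their brackets include $\partial_1^mg_2$ for all $m\ge1$. These vectors span $Z=\operatorname{span}(b_1,\dots,b_{d-2})$ at each point, since otherwise a nontrivial combination of the functions $\sin^{j+2}$ would be constant, by analyticity. Hence (H) holds, and $\mathcal C$ is finite by (F2).

Let $P$ be the orthogonal projection onto $Z$. For $x$ near $0$, put

$$z=Px,\qquad N(x)=|z|^2+\theta h|x-z|+h^2/\theta^2,\qquad N_0=h^{7/6}.$$

For $a=\pm i$, the chain jumps from $v$ to $v\pm he_k$ at rate $\beta_k/h$, where

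$$\beta_k=1+O(\theta),\qquad\beta=g_i(0)+O\big((|v|+h)^3\big).$$

The corresponding increment of $N$ is

$$\Delta_k=\pm2hz_k+h^2P_{kk}+O(\theta h^2).$$

Since $|z|\le\sqrt N$ and $h\le\theta\sqrt N$, we have, with constants depending only on $d$,

$$|\Delta_k|\le C\theta N,\qquad h^{-1}\sum_k\beta_k\Delta_k^2\le4hN(1+C\theta).\tag{13}$$

On $\{N\le4N_0\}$ we have $|z|\le2h^{7/12}$ and $|v|\le C_\theta h^{1/6}$. As $g_i(0)\perp Z$, it follows that $|\beta\cdot z|\le C_\theta h^{13/12}$. Therefore, on this set,

$$L_aN=h\big(d-2+O(\theta)+o(1)\big).\tag{14}$$

Taylor's formula with (13) and (14) gives there

$$L_aN^{-1/4}\le\frac h4N^{-5/4}\Big(-(d-2)+\frac52+C\theta+o(1)\Big)\le0,$$

provided $\theta$ and then $h$ are small. This is where $d-2\ge3$ is used.

Choose a smooth nonincreasing $G$ on $(0,\infty)$ with $G(s)=s^{-1/4}$ for $s\le1$ and $G(s)=0$ for $s\ge2$. Put $\phi=G(N/N_0)$, extended by zero to the torus. Then $L_a\phi\le0$ where $N\le N_0/2$, and $L_a\phi=0$ outside $\{N\le4N_0\}$. In the remaining region, (13) and (14) give $|L_a\phi|\le Ch/N_0$. Hence

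$$L_a\phi\le Ch^{-1/6}\ \text{ everywhere},\qquad\max\phi=\phi(0)=\theta^{1/2}h^{-5/24}.$$

The support of $\phi$ shrinks to $\{0\}$, and $\mu_0(\{0\})<1$. So every solution of (8) from $\mu_0^h$ to $\delta_0$ satisfies

$$ch^{-5/24}\le\phi(0)-\sum_v\phi(v)\mu_0^h(v)=\int_0^1\sum_{a,v}J_aL_a\phi\,dt\le Ch^{-1/6}\mathcal A(\mu,J)^{1/2}.$$

Thus $\mathcal A\ge ch^{-1/12}$. ∎

## 5. Conclusions and Future Directions

With one control value per cell and signed input, the generator approximation of a bracket-generating system is exactly controllable between positive Lipschitz densities, uniformly in the mesh and for any drift. Its optimal cost converges to the continuous one. For singular targets of driftless systems, corank two is the largest corank in which transversality guarantees convergence.

The refinement results are proved for periodic cubical grids in continuous time. They do not cover domains with boundary, unstructured meshes or time discretization, and we have not determined convergence rates. We also do not know whether the unmodified scheme needs the transversality condition of Theorem 3.8.

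## Appendix A. Proof of Lemma 3.3

For a word $\omega$, let $P_\omega=e^{t_1L_{a_1}}\cdots e^{t_mL_{a_m}}$. The idea is to use random switching times to spread mass at scales above $\sqrt h$, and numerical diffusion to spread it below that scale.

*Step 1: two reference balls.* Fix $x_*\in O$. By (F3), there is a family of words $\omega(t)$, $t\in[0,1]^d$, such that $t\mapsto\Phi_{\omega(t)}(x_*)$ is a local diffeomorphism at an interior point, with value $y_*\in O$. By the inverse function theorem with parameters, there are balls $U\ni x_*$ and $U'\ni y_*$, and a compact set $\Theta\subset(0,1)^d$, with the following property. For all $x\in U$ and $y\in U'$, some $t(x,y)\in\Theta$ satisfies $\Phi_{\omega(t(x,y))}(x)=y$. We may assume that the concentric ball $3U'$ has closure in $O$.

Let $v\in U$ and $w\in U'$ be vertices. If $|t-t(v,w)|\le\sqrt h$, then $|\Phi_{\omega(t)}(v)-w|\le C\sqrt h$. Lemma 2.1 and Chebyshev's inequality therefore give a constant $\Lambda$ with

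$$\sum_{|z-w|\le\Lambda\sqrt h}\ \int_{[0,1]^d}P_{\omega(t)}(v,z)\,dt\ge ch^{d/2}.\tag{15}$$

*Step 2: numerical diffusion.* We claim that

$$e^S(z,w)\ge ch^{d/2}\qquad\text{for }w\in U',\ |z-w|\le\Lambda\sqrt h .\tag{16}$$

Lift the chain with generator $S$ to $h\mathbb Z^d$. By (6), its rates inside $3U'$ are comparable to $1/h$. Replace the rates on all other edges by $1/h$. The modified chain satisfies (16), by (F5) at time $1/h$.

The two chains can be coupled to agree until they leave $2U'$. By (6), $Se^{\pm x_k/\sqrt h}\le Ce^{\pm x_k/\sqrt h}$. Hence, for the original chain, the processes $\exp(\pm(X^k_t-X_0^k)/\sqrt h-Ct)$ are supermartingales. The probability of leaving $2U'$ before time $1$ is thus at most $Ce^{-c/\sqrt h}=o(h^{d/2})$. This proves (16).

By (15) and (16), the matrix $Q_1=\big(\int P_{\omega(t)}dt\big)e^S$ satisfies $Q_1(v,w)\ge ch^d$ for $v\in U$ and $w\in U'$.

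*Step 3: arbitrary endpoints.* By (F2) and compactness, there is a finite family of words such that every point is sent into $\frac12U$ by one of them. Let $Q_0$ be the average of their matrices. By Lemma 2.1, $\sum_{z\in U}Q_0(v,z)\ge c$ for all $v$.

Choose such a family for $U'$ as well. For each of its words $\omega$, let $\bar\omega$ be obtained by reversing the order and changing the signs of the indices. By (4),

$$P_{\bar\omega}(z,w)\ge e^{-C|\omega|}P_\omega(w,z).$$

The average $Q_2$ of the matrices $P_{\bar\omega}$ therefore satisfies $\sum_{z\in U'}Q_2(z,w)\ge c$ for all $w$. Then $Q=Q_0Q_1Q_2$ has the required properties. ∎

## Appendix B. Proof of Lemma 3.7

All constants are uniform in $y\in K$. Put $\ell=h^{1/(2r-1)}$ and $\gamma=1/(4r-2)$.

*Step 1: the minimal mean hitting time.* Consider the functions $\phi$ with $\phi(y)=0$ and $L_a\phi(v)\ge-1$ for all $a$ and all $v\ne y$. They satisfy $S\phi\ge-2n$ off $y$. By Dynkin's formula, they are bounded above by $2n$ times the mean hitting time of $y$ for the irreducible chain $S$.

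Their pointwise supremum $T$ belongs to the same class and is nonnegative. Thus $L_aT\ge-1$ also holds at $y$, and

$$T\le P_\omega T+|\omega|\quad\text{for every word }\omega.\tag{17}$$

At each $v\ne y$ there is an index $a(v)$ with $L_{a(v)}T(v)=-1$, since otherwise $T(v)$ could be increased. We will prove

$$T(v)\le C\big(|v-y|^{1/r}+h^\gamma\big).\tag{18}$$

*Step 2: approach to the target.* Put $R=C_1\ell^r$, with $C_1$ to be chosen. Then $h\ll R\ll1$ and $R^2/h=C_1^2\ell$. Let $m=\max_{|v-y|\le R}T(v)$, and let $\Lambda\ge0$ be the least number such that $T(v)\le m+\Lambda|v-y|^{1/r}$ for all $v$.

If $s=|v-y|>R$, apply (17) to a word from $v$ to $y$ given by (F2). Lemma 2.1 and Jensen's inequality give

$$T(v)\le m+C_0s^{1/r}+\Lambda\big(Chs^{1/r}\big)^{1/(2r)}\le m+\big(C_0+\tfrac12\Lambda\big)s^{1/r}.$$

The last inequality holds for large $C_1$, because $s^{2-1/r}\ge C_1^{2-1/r}h$. Hence $\Lambda\le2C_0$, that is,

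$$T(v)\le m+2C_0|v-y|^{1/r}.\tag{19}$$

It remains to bound $m$.

*Step 3: a barrier.* We construct a norm with $c|x|\le\|x\|\le|x|$, and constants $K_0\ge2$ and $r_0>0$, such that $F(x)=\|x-y\|^{-\gamma}$ satisfies

$$\max_aL_aF(v)\ge ch\|v-y\|^{-\gamma-2}\qquad\text{for }K_0h\le\|v-y\|\le r_0.\tag{20}$$

Use the coordinates $\xi=\Sigma(y)^{-1/2}(x-y)$. Choose $\max(d-2,0)$ independent vectors among the $\Sigma(y)^{-1/2}g_i(y)$. By compactness of $K$, their Gram determinant can be bounded below uniformly. Write $\xi=q+z$, with $q$ in their span and $z$ in its orthogonal complement, which has dimension $k\le2$. Put $N=|z|^2+\epsilon|q|^2$, and let $\|x-y\|$ be a small constant multiple of $\sqrt N$. Then

$$\Delta_\xi N^{-\gamma/2}=\gamma N^{-\gamma/2-1}\Big((\gamma+2)\frac{|z|^2+\epsilon^2|q|^2}{N}-k-\epsilon(d-k)\Big).$$

Fix $\epsilon>0$ so small that $(\gamma+2)/(1+\epsilon)>2+\epsilon d$. Write $s=\|v-y\|$. Taylor expansion of the generators gives

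$$SF(v)=h\Delta_\xi F+O\big(hs^{-\gamma-2}(s+h/s)\big),$$

$$L_aF(v)=g_a(y)\cdot\nabla F+O\big(s^{-\gamma-1}(s+h/s)\big).$$

If $|q|\le|z|$, then $\Delta_\xi F\ge cs^{-\gamma-2}$. If $|q|>|z|$, one of the chosen fields, taken with a suitable sign, has $g_a(y)\cdot\nabla F\ge cs^{-\gamma-1}$. For large $K_0$ and small $r_0$, the error terms are absorbed in both cases. Since $S=\sum_aL_a$, we obtain (20).

*Step 4: comparison.* Let $\bar m=\max_{\|v-y\|\le3R}T(v)$. By (19), $m\le\bar m\le m+C\ell$. The function $W=\bar m-T$ is nonnegative on this ball, satisfies $L_aW\le1$, and equals $\bar m$ at $y$.

Near $y$, all rates of $S$ are comparable to $1/h$. So $SW\le2n$ implies $W(v)\ge cW(v')-Ch$ for neighbours $v,v'$ within distance $O(h)$ of $y$. Iterating along lattice paths with a bounded number of steps gives

$$W_*:=\min_{\|v-y\|\le K_0h}W(v)\ge c\bar m-Ch .\tag{21}$$

Put

$$\vartheta=W_*\Big(\frac{K_0h}{2R}\Big)^\gamma,\qquad b=\vartheta\big(R^\gamma F-2^{-\gamma}\big).$$

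We claim that $\vartheta\le C\ell$. On the annulus $K_0h<\|v-y\|<2R$, (20) gives $\max_aL_ab\ge c\vartheta/\ell$. If $c\vartheta/\ell\le1$, the claim holds. Suppose that $c\vartheta/\ell>1$.

At vertices adjacent to the annulus on the inside, $\|v-y\|\ge K_0h/2$, so $b\le W_*\le W$. At those on the outside, $b\le0\le W$. At a positive maximum of $b-W$ over the annulus we would therefore have $L_ab\le L_aW\le1$ for every $a$, which is impossible. Hence $W\ge b$ on the annulus.

Together with $W_*\ge\vartheta$, this gives $W\ge(1-2^{-\gamma})\vartheta$ on $\{\|v-y\|\le R\}$. That set contains a vertex where $T=m$, and there $W=\bar m-m\le C\ell$. The claim follows.

By (21),

$$m\le\bar m\le C\ell(R/h)^\gamma+Ch\le C\ell h^{-\gamma}=Ch^\gamma .$$

With (19), this proves (18).

*Step 5: the quadratic cost.* Start at $v$, use the generator $L_{a(w)}$ at each vertex $w\ne y$, and stop at the hitting time $\tau$ of $y$. Dynkin's formula gives $\mathbb E_w\tau\le T(w)$ for all $w$. By (18), $T$ is uniformly bounded. The Markov property (Kac's moment formula) then gives

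$$\mathbb E_v\tau^j\le j!\,T(v)\|T\|_\infty^{j-1}\le C\,T(v),\qquad j=1,2,3 .$$

Run this chain with the clock $s=t/(1-t)$. Its law solves (8), with cell controls $u_a(t,w)=\dot s\,\mathbf 1_{\{w\ne y,\ a=a(w)\}}$, and equals $\delta_y$ at $t=1$. Its cost is

$$\int_0^\infty(1+s)^2\,\mathbb P_v(\tau>s)\,ds=\mathbb E_v\big[\tau+\tau^2+\tau^3/3\big]\le C\,T(v).$$

The lemma now follows from (18). ∎
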